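\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sE}{\mathsf E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\fM}{\mathfrak M}
\newcommand{\h}{\widehat}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Linear-Quadratic Mean-Field Control with Bounded Random Coefficients:\\
An Exact Condition for Uniform Well-Posedness of the Particle Systems}
\author{Claude}
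\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear-quadratic mean-field control problem is studied together with its $N$-particle versions. The coefficients are bounded and may depend on each particle's own scalar Brownian motion. No sign condition is placed on the weights. The particle optimality systems are shown to be uniformly well-posed for large $N$ if and only if the mean-field optimality system is uniformly well-posed when restarted at any time and conditioned on any event known at that time. The same equivalence holds for uniform convexity. In that case the mean-field optimal control is optimal up to $O(1/N)$ among all centralized controls. Uniform convexity of the original mean-field problem alone is not sufficient. For deterministic coefficients, the restart condition is necessary and sufficient for Yong's two Riccati equations to have solutions with uniformly invertible control weights, and it yields his feedback representation.
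\end{abstract}

\section{Introduction.}

Let $\Omega$ be the space of continuous real paths on $[0,T]$ starting at $0$, with Wiener measure $\Pp$, coordinate process $W$ and augmented natural filtration $\mathbb F=\{\cF_s\}$. The state $X\in\R^n$ and the control $u\in\R^m$ are related by
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\big(AX+Bu+\h A\E X+\h B\E u\big)ds+\big(A_1X+B_1u+\h A_1\E X+\h B_1\E u\big)dW,\\
X(0)&=x,
\end{aligned}\right.
\end{equation}
and the cost is
\begin{equation}\label{cost}
\begin{aligned}
J(x;u)=\E\Big\{&\int_0^T\big[\ip{QX}{X}+\ip{\h Q\E X}{\E X}+\ip{Ru}{u}+\ip{\h R\E u}{\E u}\big]ds\\
&+\ip{GX(T)}{X(T)}+\ip{\h G\E X(T)}{\E X(T)}\Big\}.
\end{aligned}
\end{equation}

\medskip\noindent{\bf Problem (MF).} Minimize $J(x;u)$ over square integrable $\mathbb F$-adapted controls $u$.

\medskip
Yong \cite{Y} treated bounded deterministic coefficients under the condition
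\begin{equation}\label{std}
Q,\ Q+\h Q\ge0,\qquad G,\ G+\h G\ge0,\qquad R,\ R+\h R\ge\delta I\quad(\delta>0).
\end{equation}
His main result \cite[Theorems 4.1 and 4.2]{Y} says that two Riccati equations decouple the optimality system, and that the resulting feedback is optimal. He proposed random coefficients as an open problem.

For deterministic coefficients, Sun \cite{S} replaced \eqref{std} by uniform convexity of the cost, and Li--Sun--Yong \cite{LSY} characterized closed-loop solvability. Sun--Wang--Wu \cite{SWW} solved the Riccati equations of zero-sum games under uniform convexity-concavity. Pham \cite{P} and Mei--Wei--Yong \cite{MWY} allowed coefficients adapted to the filtration on which the mean is conditioned. Coefficients adapted to $W$ itself were studied by Wei--Yong--Yu \cite{WYY}, Xiong--Xu \cite{XX}, Shao--Xu--Zhang \cite{SXZ} and Wei--Yong \cite{WY}.

Equation \eqref{state} is an idealization of a large system of particles, so one would like Yong's conclusions to hold for that system. Let $W^1,\dots,W^N$ be independent Brownian motions, with joint filtration $\mathbb F^N$. Particle $i$ obeys \eqref{state} with noise $W^i$, with the coefficients evaluated along $W^i$, and with $\E X,\E u$ replaced by
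\[
X^{(N)}=\frac1N\sum_{j=1}^NX^j,\qquad u^{(N)}=\frac1N\sum_{j=1}^Nu^j.
\]
Make the same replacements inside the braces in \eqref{cost}, and let $J_N(x;u)$ be the average of the $N$ resulting costs.

\medskip\noindent{\bf Problem (N).} Minimize $J_N(x;u)$ over square integrable $\mathbb F^N$-adapted $u=(u^1,\dots,u^N)$.

\medskip
General limit theorems for such problems assume convexity (Carmona--Delarue \cite{CD}), coercivity (Lacker \cite{L}, Djete--Possama\"\i--Tan \cite{DPT}), or a smooth solution of an equation on the Wasserstein space (Germain--Pham--Warin \cite{GPW}). The closest result to ours is due to Huang--Yang \cite{HY}. For a linear-quadratic model with deterministic coefficients and indefinite weights, they characterized asymptotic solvability by Riccati equations with positivity constraints, and obtained an optimality gap $O(1/N)$ per agent.

In this paper we find the exact condition for bounded random coefficients, with no convexity assumed. Restart Problem (MF) at a time $t$, replace $\Pp$ by $\Pp(\cdot\,|E)$ with $E\in\cF_t$, and let $\Sigma$ be the closure of the union of the spectra of the Hessians of all these problems. We prove the following.

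\begin{itemize}
\item The spectrum of the Hessian of $J_N$ converges to $\Sigma$ in Hausdorff distance, at rate $O(N^{-1/4})$ (Theorem \ref{spectral}).
\item The particle optimality systems are uniformly well-posed for large $N$ if and only if $0\notin\Sigma$. The particle costs are uniformly convex, with a common constant for large $N$, if and only if $\min\Sigma>0$. In the latter case the optimal control of Problem (MF) is $O(1/N)$-optimal for Problem (N) (Theorem \ref{main}).
\item For deterministic coefficients, $0\notin\Sigma$ is necessary and sufficient for Yong's Riccati equations to have solutions with uniformly invertible control weights. His representation then holds (Theorem \ref{ric}).
\item For random coefficients and $0\notin\Sigma$, the adjoint variable decouples into an individual part and an averaged part, with bounds uniform in large $N$ (Theorem \ref{dec}).
\end{itemize}

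Thus \eqref{std} is replaced by a necessary and sufficient condition, and the conclusion is extended from the mean-field problem to its particle systems. The main difficulty is that a centralized control can concentrate on events of exponentially small probability, where the law of large numbers fails. Lemma \ref{split} deals with this. On a random subsample of the particles, it splits most of a control into orthogonal pieces, each of which starts at some time and is decentralized from then on. The subsampling is borrowed from finite de Finetti theorems \cite{DF}, and the product decomposition from Hoeffding \cite{H}.

Section 2 puts all these problems in one framework. Section 3 compares their optimality systems, Section 4 is devoted to decoupling, and Section 5 contains examples.

\section{Preliminaries.}

The following assumption is in force throughout.

\medskip\noindent{\bf(H)} The coefficients in \eqref{state}--\eqref{cost} are Borel functions of $(s,\omega)$ that depend only on the path up to time $s$, and $G,\h G$ are Borel functions of $\omega$. All are bounded by a constant $L_0$, and the weights are symmetric.

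\medskip
Every bounded progressively measurable process has such a version. Unless stated otherwise, $C$ denotes a constant depending only on $T,L_0,n,m$, and $\|\cdot\|$ denotes an $L^2$ norm.

A \emph{model} $\fM=(t,\mathbb G,w,\sE)$ on a probability space consists of the following objects:
\begin{itemize}
\item a time $t\in[0,T)$ and a filtration $\mathbb G=\{\cG_s\}_{s\in[t,T]}$, generated by $\cG_t$ and an independent finite-dimensional Brownian motion;
\item an $\Omega$-valued variable $w$ such that $w(\cdot\wedge s)$ is $\cG_s$-measurable for $s\ge t$, and $w(s)-w(t)$ is a $\mathbb G$-Brownian motion;
\item a conditional expectation $\sE$ that maps each $L^2(\cG_s)$ into itself.
\end{itemize}
The control problem of $\fM$ is \eqref{state}--\eqref{cost} on $[t,T]$, with $\mathbb G$-adapted controls and initial state $\xi\in L^2(\cG_t)$. The noise is $w$, the coefficients are evaluated along $w$, and $\E X,\E u$ are replaced by $\sE X,\sE u$. We denote its cost by $J(\xi;u)$.

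The optimality system with square integrable data $f=(b,b_1,q,\rho,g)$ is
\begin{equation}\label{fb}
\left\{\begin{aligned}
dX&=\big(AX+Bu+\h A\sE X+\h B\sE u+b\big)ds+\big(A_1X+B_1u+\h A_1\sE X+\h B_1\sE u+b_1\big)dw,\\
dY&=-\big(A^TY+A_1^TZ+QX+\sE[\h A^TY+\h A_1^TZ+\h Q\sE X]+q\big)ds+Z\,dw+dL,\\
X(t)&=\xi,\qquad Y(T)=GX(T)+\sE[\h G\sE X(T)]+g,
\end{aligned}\right.
\end{equation}
\begin{equation}\label{stat}
Ru+B^TY+B_1^TZ+\sE[\h B^TY+\h B_1^TZ+\h R\sE u]+\rho=0.
\end{equation}
All processes are adapted, and $L$ is a square integrable martingale orthogonal to $w$, with $L(t)=0$. For $z=(X,u,Y,Z)$ put
\[
[z]^2=\sup_s|X|^2+\sup_s|Y|^2+\int_t^T(|u|^2+|Z|^2)ds,\qquad \|z\|^2=\E[z]^2,
\]
\[
\ip fz=\E\Big\{\int_t^T\big(\ip bY+\ip{b_1}Z+\ip qX+\ip\rho u\big)ds+\ip g{X(T)}\Big\}.
\]
We call $\fM$ \emph{well-posed with constant $\Lambda$} if, for all $(\xi,f)$, the system \eqref{fb}--\eqref{stat} has a unique solution with $\|z\|<\infty$, and $\|z\|\le\Lambda(\|\xi\|+\|f\|)$. The first lemma is standard; compare \cite[Sections 2 and 3]{Y} and \cite{WYY}.

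\begin{lemma}\label{basic}
For each $(u,\xi,f)$, system \eqref{fb} has a unique solution, and $\|z\|\le C(\|u\|+\|\xi\|+\|f\|)$. The left side of \eqref{stat} equals
\begin{equation}\label{affine}
\cH u+\rho+\ell(\xi,b,b_1,q,g),
\end{equation}
where $\cH$ and $\ell$ are linear with norms at most $C$. The \emph{Hessian} $\cH$ is self-adjoint, and $J(0;u)=\ip{\cH u}u$. Two solutions $z,z'$ of \eqref{fb}--\eqref{stat}, with data $(\xi,f)$ and $(\xi',f')$, satisfy
\begin{equation}\label{green}
\E\ip{Y(t)}{\xi'}-\E\ip{Y'(t)}{\xi}=\ip f{z'}-\ip{f'}z.
\end{equation}
A solution with $f=0$ satisfies, for every control $v$,
\begin{equation}\label{expand}
J(\xi;u+v)=\E\ip{Y(t)}\xi+\ip{\cH v}v.
\end{equation}
\end{lemma}

\begin{proof}
Since $\sE$ is a contraction of every $L^2(\cG_s)$, the usual fixed point arguments in exponentially weighted $L^2$ norms apply. They solve first the forward and then the backward equation, with the stated estimate. Linearity gives \eqref{affine}.

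Let $\mathcal B$ be the symmetric bilinear form of the cost on state-control pairs. Let $z$ solve \eqref{fb}--\eqref{stat}, and let $(X',u')$ solve the forward equation with data $(\xi',b',b_1')$. It\^o's formula for $\ip Y{X'}$ and the symmetry of $\sE$ give
\[
\begin{aligned}
&\E\ip{Y(t)}{\xi'}+\E\int_t^T\big(\ip{b'}Y+\ip{b_1'}Z\big)ds\\
&\qquad=\mathcal B\big((X,u),(X',u')\big)+\E\int_t^T\big(\ip q{X'}+\ip\rho{u'}\big)ds+\E\ip g{X'(T)}.
\end{aligned}
\]
With $\rho=-\cH u$ and all other data zero, this reads $\ip{\cH u}{u'}=\mathcal B((X,u),(X',u'))$. Antisymmetrizing the identity gives \eqref{green}. Taking $f=0$ gives \eqref{expand}.
\end{proof}

By \eqref{affine}, a model is well-posed if and only if $\cH$ is invertible. The best constant then satisfies
\begin{equation}\label{const}
\|\cH^{-1}\|\le\Lambda\le C(1+\|\cH^{-1}\|).
\end{equation}
We shall often use that $\dist(\lambda,\spec\cH)=\inf_{\|u\|=1}\|(\cH-\lambda)u\|$ for real $\lambda$.

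Three kinds of models will be needed.

\medskip\noindent\emph{Restarted models.} For $E\in\cF_t$ with $\Pp(E)>0$, let $\fM(t,E)$ be the model on $(\Omega,\Pp(\cdot\,|E))$ with $\mathbb G=\mathbb F$, $w=W$ and $\sE=\E[\,\cdot\,|E]$. Its Hessian is $\cH_{t,E}$. Problem (MF) corresponds to $\fM(0,\Omega)$.

\medskip\noindent\emph{Particle models.} Let $\iota$ be uniform on $\{1,\dots,N\}$ and independent of $\mathbf W=(W^1,\dots,W^N)$. Let $\fM_N(t)$ be given by $\cG_s=\cF^N_s\vee\sigma(\iota)$, $w=W^\iota$ and $\sE=\sE_N:=\E[\,\cdot\,|\mathbf W]$. A random variable $\eta$ is an $N$-tuple $(\eta^i)$ of functions of $\mathbf W$, and
\[
\|\eta\|^2=\frac1N\sum_i\E|\eta^i|^2,\qquad \sE_N\eta=\frac1N\sum_i\eta^i.
\]
The Hessian is $\cH^N_t$. Problem (N) corresponds to $\fM_N(0)$, and we write $\cH^N=\cH^N_0$.

\medskip\noindent\emph{Models with finitely many pasts.} Given paths $a^1,\dots,a^M$ on $[0,t]$, choose a label $j$ uniformly, and let $w$ be $a^j$ continued by an independent Brownian motion. Let $\mathbb G$ be generated by $j$ and $w$, and let $\sE$ be the expectation. This is the model $\fM(t;a^1,\dots,a^M)$.

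\medskip
Define the compact set $\Sigma$ and the number $\lambda_*$ by
\[
\Sigma=\overline{\bigcup\big\{\spec\cH_{t,E}:\ 0\le t<T,\ E\in\cF_t,\ \Pp(E)>0\big\}},\qquad\lambda_*=\min\Sigma.
\]
We introduce two conditions.

\medskip\noindent{\bf(R)} The models $\fM(t,E)$ are well-posed with a common constant. Equivalently, $0\notin\Sigma$.

\medskip\noindent{\bf(R$^+$)} For some $\delta>0$, $J(0;u)\ge\delta\|u\|^2$ in every $\fM(t,E)$. Equivalently, $\lambda_*>0$.

\medskip
The next lemma allows us to change the averaging operator.

\begin{lemma}\label{compare}
Let $\fM=(t,\mathbb G,w,\sE)$ and $\fM'=(t,\mathbb G',w,\sE')$ be models on one probability space. Suppose that $\mathbb G\subseteq\mathbb G'$, that $\mathbb G$-martingales are $\mathbb G'$-martingales, and that
\[
\|\sE\eta-\sE'\eta\|\le\varepsilon\|\eta\|\qquad\text{for all }\eta\in L^2(\cG_T).
\]
Then a solution $z$ in $\fM$ with data $(\xi,f)$ is a solution in $\fM'$ with data $(\xi,f')$, where $\|f'-f\|\le C\varepsilon\|z\|$. Moreover, $\|\cH u-\cH'u\|\le C\varepsilon\|u\|$ for every $\mathbb G$-adapted control $u$.
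\end{lemma}

\begin{proof}
Replace $\sE$ by $\sE'$ in \eqref{fb}--\eqref{stat}, and put the differences into the data. A term with a single average is estimated directly. For the nested terms use, for instance,
\[
\sE[\h Q\sE X]-\sE'[\h Q\sE'X]=(\sE-\sE')[\h Q\sE X]+\sE'[\h Q(\sE-\sE')X].
\]
In each case $\sE-\sE'$ acts on a $\cG_T$-measurable variable. For the last assertion, take $\rho=-\cH u$ and all other data zero, and apply \eqref{affine} in $\fM'$.
\end{proof}

In each application below, the Brownian motion generating $\mathbb G$ remains one in $\mathbb G'$. The martingale hypothesis then follows from martingale representation.

The first application is the law of large numbers. Give $\mathbf W$ the law $\Pp(\cdot\,|E)^{\otimes N}$. Then $w=W^\iota$ generates a copy of $\fM(t,E)$ inside the particle model, and independence gives
\begin{equation}\label{lln}
\|\sE_NF(w)-\E F(w)\|\le N^{-1/2}\|F(w)\|.
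\end{equation}

Empirical laws are singular with respect to Wiener measure, and the coefficients are only measurable. The following lemma shows that almost all empirical laws are nevertheless covered by $\Sigma$.

\begin{lemma}\label{types}
For each $t\in(0,T)$ there is a set $\mathcal R_t$ of paths on $[0,t]$, of full Wiener measure, with the following property. If $a^1,\dots,a^M\in\mathcal R_t$, then the Hessian of $\fM(t;a^1,\dots,a^M)$ has its spectrum in $\Sigma$.
\end{lemma}

\begin{proof}
For a path $a$ on $[0,t]$, let $c(a)$ be the collection of all coefficients on $[t,T]$, including $G$ and $\h G$, with the past frozen at $a$. It is a function of time and of the increments after $t$, and so an element of a separable $L^2$ space. The map $a\mapsto c(a)$ is measurable by Fubini's theorem. Let $\mathcal R_t$ be the set of $a$ for which $c(a)$ lies in the support of the law of $c$. By separability, $\mathcal R_t$ has full measure.

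Let $\cH$ be the Hessian in question, $\lambda\in\spec\cH$ and $\varepsilon>0$. Choose $u$ with $\|u\|=1$ and $\|(\cH-\lambda)u\|<\varepsilon$. Let $z=(z^j)_{j\le M}$ be the corresponding solution, with $\rho=-\cH u$ and all other data zero.

Fix $\delta>0$. The events $\{\|c-c(a^j)\|<\delta\}$ have positive probability, and $\cF_t$ has no atoms. Hence they contain disjoint events $E_j\in\cF_t$ of equal positive probability. Put $E=\bigcup_jE_j$. The map $U(\eta^j)=\sum_j1_{E_j}\eta^j$ is an isometry into the variables of $\fM(t,E)$, and it preserves means.

Therefore $Uz$ solves the system of $\fM(t,E)$ with $\rho=-U\cH u$, up to errors caused by replacing $c(a^j)$ by $c$ on $E_j$. Put $F=\sum_j(|z^j|+\E|z^j|)$. This function is square integrable and does not depend on $\delta$. For every $r>0$, the running errors have norm at most $C(r\delta+\|F1_{\{F>r\}}\|)$. The terminal error is bounded in the same way, using $X^j(T)$. So the errors tend to zero with $\delta$. By \eqref{affine}, $\|(\cH_{t,E}-\lambda)Uu\|<2\varepsilon$ for small $\delta$. Thus $\dist(\lambda,\Sigma)<2\varepsilon$.
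\end{proof}

\section{Optimality Conditions for Finitely Many Particles.}

In this section we compare $\fM_N(t)$ with the restarted models. Fix integers $1\le M<N$. Let $I$ be a uniformly chosen subset of $\{1,\dots,N\}$ of size $M$, and let $\iota$ be uniform in $I$, with $(I,\iota)$ independent of $\mathbf W$. Then $\iota$ is uniform on $\{1,\dots,N\}$, so $\fM_N(t)$ is defined on this space. The \emph{subsample model} $\fM'(t)$ is given by
\[
\cG'_s=\cF^N_s\vee\sigma(I,\iota),\qquad w=W^\iota,\qquad\sE'=\E[\,\cdot\,|\mathbf W,I].
\]
In it only the particles of $I$ interact, but the controls may use all $N$ noises.

Fix a grid $t<t_0<t_1<\dots<t_p=T$. For $S\subseteq\{1,\dots,N\}$ and $0\le k\le p$, let $\pi^S_k$ be the operator that integrates out the increments after $t_k$ of the $W^j$ with $j\in S$. Put $\pi^S_{-1}=0$. These are commuting orthogonal projections, and they preserve adaptedness. When $S$ depends on $(I,\iota)$, the operator is applied separately for each value of $(I,\iota)$.

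\begin{lemma}\label{split}
Let $u$ be a control of $\fM_N(t)$ that vanishes before $t_0$ and, on each $[t_k,t_{k+1})$, equals a variable known at time $t_k$. Put
\[
u_k=\pi_k^{I\setminus\{\iota\}}\big(\pi_k^{I^c}-\pi_{k-1}^{I^c}\big)u\quad(0\le k<p),\qquad\widetilde u=\sum_ku_k.
\]
Then $u_k$ vanishes before $t_k$, and for $s\ge t_k$ the variable $u_k(s)$ is measurable with respect to
\[
\cG^k_s=\cG'_{t_k}\vee\sigma(w(r):r\le s).
\]
Moreover,
\begin{equation}\label{loss}
\|u-\widetilde u\|^2=\|u\|^2-\|\widetilde u\|^2\le\frac{M-1}{N-1}\|u\|^2.
\end{equation}
\end{lemma}

\begin{proof}
If $k\ge1$ and $s<t_k$, then $u(s)$ is known at time $t_{k-1}$. It is therefore fixed by both $\pi^{I^c}_k$ and $\pi^{I^c}_{k-1}$, and $u_k(s)=0$. For $k=0$, use that $u$ vanishes before $t_0$. Next, $u_k$ is adapted, and the increments after $t_k$ of all particles other than $\iota$ have been integrated out of it. This gives the measurability.

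To prove \eqref{loss}, decompose $L^2(\mathbf W)$ by the mutually orthogonal projections
\[
\Delta_\alpha=\prod_{j=1}^N\big(\pi^{\{j\}}_{\alpha_j}-\pi^{\{j\}}_{\alpha_j-1}\big),\qquad\alpha\in\{0,\dots,p\}^N.
\]
Only those $\alpha$ with $\max_j\alpha_j<p$ occur in $u$. On the range of $\Delta_\alpha$, the operator $\pi^S_k$ is the identity if $\alpha_j\le k$ for all $j\in S$, and is zero otherwise. Hence $\widetilde u$ is obtained from $u$ by keeping $\Delta_\alpha u$ when
\begin{equation}\label{keep}
\alpha_j\le\max_{l\notin I}\alpha_l\qquad\text{for all }j\in I\setminus\{\iota\},
\end{equation}
and deleting it otherwise. This gives the equality in \eqref{loss}.

Now fix $\alpha$ and $\iota=i$, and choose an index $j^*$ that maximizes $\alpha_j$ over $j\ne i$. Condition \eqref{keep} can fail only if $j^*\in I$. Given $\iota=i$, this has probability $(M-1)/(N-1)$. Since $\Delta_\alpha u^i$ does not depend on $I$, summing over $\alpha$ and $i$ gives the inequality.
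\end{proof}

We can now identify the limit of the spectra.

\begin{theorem}\label{spectral}
Let {\rm(H)} hold. For all $N\ge2$,
\begin{align}
\dist(\lambda,\Sigma)&\le CN^{-1/4}&&\text{for }\lambda\in\spec\cH^N_t,\quad 0\le t<T,\label{up}\\
\dist(\lambda,\spec\cH^N)&\le CN^{-1/2}&&\text{for }\lambda\in\Sigma.\label{down}
\end{align}
\end{theorem}

\begin{proof}
We first prove \eqref{up}. Take $M=\lfloor\sqrt N\rfloor$, $\lambda\in\spec\cH^N_t$ and $\varepsilon>0$. Put $d=\dist(\lambda,\Sigma)$, and note that $|\lambda|\le C$. Controls as in Lemma \ref{split}, over all grids, are dense. So there is one with $\|u\|=1$ and $\|(\cH^N_t-\lambda)u\|\le\varepsilon$.

\emph{Step 1: passage to the subsample.} Let $\eta=(\eta^i)$ be a variable of $\fM_N(t)$. Then $\sE'\eta=M^{-1}\sum_{i\in I}\eta^i$. The variance bound for sampling without replacement, applied for each fixed $\mathbf W$, gives
\[
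\|\sE'\eta-\sE_N\eta\|\le M^{-1/2}\|\eta\|.
\]
Let $\cH'$ be the Hessian of $\fM'(t)$. By Lemmas \ref{compare} and \ref{split},
\begin{equation}\label{s1}
\|(\cH'-\lambda)\widetilde u\|\le\varepsilon+CM^{-1/2}+C(M/N)^{1/2},\qquad\|\widetilde u\|^2\ge\tfrac12.
\end{equation}

\emph{Step 2: orthogonality.} The projection $\pi=\pi^{I^c}_k$ does not act on $w=W^\iota$. It therefore commutes with multiplication by the coefficients. It also commutes with integration against $ds$ and $dw$, as one sees on simple integrands. For fixed $I$ it does not depend on $\iota$, so it commutes with $\sE'$.

Consequently, in $\fM'(t)$ with zero initial state, the state of $\pi v$ is $\pi$ applied to the state of $v$. The bilinear form of the cost then gives $\ip{\cH'\pi v}{v'}=\ip{\cH'v}{\pi v'}$, that is, $\cH'\pi=\pi\cH'$. Thus both $u_k$ and $(\cH'-\lambda)u_k$ lie in the range of $\pi^{I^c}_k-\pi^{I^c}_{k-1}$. These ranges are mutually orthogonal, so
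\begin{equation}\label{s2}
\|\widetilde u\|^2=\sum_k\|u_k\|^2,\qquad\|(\cH'-\lambda)\widetilde u\|^2=\sum_k\|(\cH'-\lambda)u_k\|^2.
\end{equation}

\emph{Step 3: a single piece.} Since $u_k$ vanishes before $t_k$, the restriction of $\cH'u_k$ to $[t_k,T]$ is the Hessian of $\fM'(t_k)$ applied to $u_k$. By Lemma \ref{split}, $u_k$ is also a control of the model
\[
(t_k,\mathbb G^k,w,\sE^k),\qquad\sE^k=\E[\,\cdot\,|\cF^N_{t_k},I].
\]
Denote the Hessian of this model by $\cH_{(k)}$.

Let $\eta\in L^2(\cG^k_T)$. Given $(\cF^N_{t_k},I)$, the variable $\sE'\eta$ is an average of $M$ conditionally independent variables, and its conditional mean is $\sE^k\eta$. Hence $\|\sE'\eta-\sE^k\eta\|\le M^{-1/2}\|\eta\|$. Lemma \ref{compare} yields
\[
\|(\cH'-\lambda)u_k\|\ge\|(\cH_{(k)}-\lambda)u_k\|-CM^{-1/2}\|u_k\|.
\]
Now freeze $I$ and the paths $a^j=W^j|_{[0,t_k]}$, $j\le N$. For almost every frozen value, the equations defining $\cH_{(k)}u_k$ become those of $\fM(t_k;(a^j)_{j\in I})$. Since $t_k>0$, Lemma \ref{types} applies. Integrating over the frozen values gives $\|(\cH_{(k)}-\lambda)u_k\|\ge d\|u_k\|$. Therefore
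\[
\|(\cH'-\lambda)u_k\|\ge(d-CM^{-1/2})\|u_k\|.
\]
Together with \eqref{s1} and \eqref{s2}, this gives $d\le C(\varepsilon+N^{-1/4})$, which proves \eqref{up}.

\emph{Step 4: proof of \eqref{down}.} It suffices to take $\lambda\in\spec\cH_{t,E}$. Choose $u$ in $\fM(t,E)$ with $\|u\|=1$ and $\|(\cH_{t,E}-\lambda)u\|\le\varepsilon$. If $t=0$, then \eqref{lln} and Lemma \ref{compare} finish the proof.

Let $t>0$. In $\fM_{N-1}(0)$ consider the unit vector
\[
v^i=\Pp(E)^{-(N-1)/2}\,1_{\{W^1,\dots,W^{N-1}\in E\}}\,1_{[t,T]}\,u(W^i),\qquad i<N.
\]
By \eqref{lln} and Lemma \ref{compare}, applied on $[t,T]$ under the conditioned measure,
\[
\|1_{[t,T]}(\cH^{N-1}-\lambda)v\|\le\varepsilon+CN^{-1/2}.
\]
The part of $\cH^{N-1}v$ before $t$ need not be small. We remove it by means of the last particle. For $0<\delta<t$ let
\[
\chi(s)=\E\big[\sgn\big(W^N(t)-W^N(t-\delta)\big)\bigm|\cF^N_s\big].
\]
This martingale is bounded by $1$ and is orthogonal to $W^1,\dots,W^{N-1}$. It vanishes before $t-\delta$, and it is constant, of modulus $1$, after $t$.

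Let $z$ be the solution associated with $v$, with $\rho=-\cH^{N-1}v$ and all other data zero. Its state and control vanish before $t$. So $\chi z$ satisfies the same equations with $\rho$ replaced by $\chi\rho$; the new term $Y\,d\chi$ goes into $dL$.

Put $z'^i=\chi z^i$ for $i<N$, and $z'^N=0$. Passing from averages over $N-1$ particles to averages over $N$ causes errors of norm $O(1/N)$ in the equations with $i<N$. The equation with $i=N$ has errors of norm $O(1)$, and it has weight $1/N$ in the squared norm. By \eqref{affine}, the control $v'$ of $z'$ satisfies
\[
\|(\cH^N-\lambda)v'\|\le\varepsilon+CN^{-1/2}+\|1_{[t-\delta,t]}\cH^{N-1}v\|,\qquad\|v'\|^2=1-\frac1N.
\]
Let $\delta\to0$, and then $\varepsilon\to0$.
\end{proof}

Let $\lambda_N=\min\spec\cH^N$. This is the largest number for which $J_N(0;u)\ge\lambda_N\|u\|^2$ for all $u$.

\begin{theorem}\label{main}
Let {\rm(H)} hold.

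{\rm(i)} Condition {\rm(R)} holds if and only if the optimality systems of Problem {\rm(N)} are well-posed with a common constant for all large $N$. It is enough that this be so for infinitely many $N$.

{\rm(ii)} For $N\ge2$, $|\lambda_N-\lambda_*|\le CN^{-1/4}$. In particular, {\rm(R$^+$)} holds if and only if the costs $J_N$ are uniformly convex with a common constant for all large $N$. If $\lambda_*<0$, then $\inf_uJ_N(x;u)=-\infty$ for all $x$ and all large $N$.

{\rm(iii)} Let {\rm(R)} hold. Let $z^*=(X^*,u^*,Y^*,Z^*)$ and $z_N=(X_N,u_N,Y_N,Z_N)$ solve the optimality systems of Problems {\rm(MF)} and {\rm(N)}, with initial state $x$ and $f=0$. Put $V=J(x;u^*)$ and $V_N=J_N(x;u_N)$. Regard $z^*$ as the $N$-tuple $(z^*(W^i))_{i\le N}$. Then, for $N\ge N_0$,
\begin{equation}\label{rate}
\|z_N-z^*\|^2+|V_N-V|+|J_N(x;u^*)-V_N|\le\frac{C_1|x|^2}N,
\end{equation}
where $C_1$ and $N_0$ depend only on $T,L_0,n,m$ and $\dist(0,\Sigma)$. Under {\rm(R$^+$)}, $u^*$ and $u_N$ are the unique optimal controls of their problems. The decentralized control $(u^*(W^i))_i$ is then optimal for Problem {\rm(N)} up to $C_1|x|^2/N$.
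\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Theorem \ref{spectral} and \eqref{const}. For the last assertion of (ii), take large multiples of a control with $J_N(0;u)<0$.

In (iii), constants may also depend on $\dist(0,\Sigma)$. By \eqref{lln} and Lemma \ref{compare}, $z^*$ solves the system of $\fM_N(0)$ with initial state $x$ and with data $f$ satisfying $\|f\|\le CN^{-1/2}|x|$. By (i), $\|z_N-z^*\|\le CN^{-1/2}|x|$. The bound for $J_N(x;u^*)-V_N$ now follows from \eqref{expand}.

Next, \eqref{green} and \eqref{expand} give
\[
V-V_N=\ip f{z_N}=\ip f{z^*}+O(|x|^2/N).
\]
The operator $\mathsf D=\sE_N-\E$ is an orthogonal projection, and $\|\mathsf D\eta\|\le N^{-1/2}\|\eta\|$ for functions $\eta$ of $w$. The contributions to $\ip f{z^*}$ that contain a single average have the form
\[
-\E\ip{\mathsf D\eta}{\eta'}=-\E\ip{\mathsf D\eta}{\mathsf D\eta'},
\]
where $\eta,\eta'$ are functions of $w$ bounded by $C|z^*|$. The contribution of $\h Q$ is
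\[
\begin{aligned}
&\E\ip{\h Q\E X^*}{\E X^*}-\E\ip{\h Q\sE_NX^*}{\sE_NX^*}\\
&\qquad=-2\E\ip{\mathsf D[\h Q\E X^*]}{\mathsf DX^*}-\E\ip{\h Q\mathsf DX^*}{\mathsf DX^*},
\end{aligned}
\]
and those of $\h R$ and $\h G$ have the same form. Every term contains two factors $\mathsf D$. Hence $|\ip f{z^*}|\le C|x|^2/N$, and \eqref{rate} follows.

Under (R$^+$), both Hessians are positive for large $N$, and optimality follows from \eqref{expand}.
\end{proof}

\section{Riccati Equations and Decoupling.}

We first take deterministic coefficients. Boldface denotes sums: $\bA=A+\h A$, $\bB_1=B_1+\h B_1$, $\mathbf R=R+\h R$, and so on. The Riccati equations of \cite{Y} are
\begin{equation}\label{riccati}
\left\{\begin{aligned}
&P'+PA+A^TP+A_1^TPA_1+Q-\Theta_0^TK_0\Theta_0=0,&&P(T)=G,\\
&\Pi'+\Pi\bA+\bA^T\Pi+\bA_1^TP\bA_1+\mathbf Q-\Theta_1^TK_1\Theta_1=0,&&\Pi(T)=\mathbf G,
\end{aligned}\right.
\end{equation}
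where the control weights $K_j$ and the gains $\Theta_j$ are
\[
\begin{aligned}
K_0&=R+B_1^TPB_1,&\Theta_0&=-K_0^{-1}(B^TP+B_1^TPA_1),\\
K_1&=\mathbf R+\bB_1^TP\bB_1,&\Theta_1&=-K_1^{-1}(\bB^T\Pi+\bB_1^TP\bA_1).
\end{aligned}
\]
A symmetric, absolutely continuous solution $(P,\Pi)$ is called \emph{nondegenerate} if $K_0^{-1}$ and $K_1^{-1}$ exist and are essentially bounded. No sign is required.

\begin{theorem}\label{ric}
Let {\rm(H)} hold with deterministic coefficients. The following are equivalent.

{\rm(a)} System \eqref{riccati} has a nondegenerate solution on $[0,T]$.

{\rm(b)} Condition {\rm(R)} holds.

{\rm(c)} The optimality systems of Problem {\rm(N)} are well-posed with a common constant for all large $N$.

\noindent In this case $V=\ip{\Pi(0)x}x$, and
\begin{equation}\label{rep}
\left\{\begin{aligned}
u^*&=\Theta_0(X^*-\E X^*)+\Theta_1\E X^*,\\
Y^*&=P(X^*-\E X^*)+\Pi\E X^*,\\
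Z^*&=P(A_1+B_1\Theta_0)(X^*-\E X^*)+P(\bA_1+\bB_1\Theta_1)\E X^*.
\end{aligned}\right.
\end{equation}
The feedback $u^i=\Theta_0(X^i-X^{(N)})+\Theta_1X^{(N)}$ has cost $V_N+O(|x|^2/N)$ in Problem {\rm(N)}. Finally, {\rm(R$^+$)} holds if and only if {\rm(a)} holds with $K_0,K_1>0$ almost everywhere.
\end{theorem}

\begin{proof}
The equivalence of (b) and (c) is Theorem \ref{main}(i). In a model $\fM(t,E)$, write $\bar\eta=\sE\eta$ and $\eta^\circ=\eta-\bar\eta$.

\emph{(a) implies (b).} We use the decoupling of \cite{Y}, with constants that may depend on the bounds in (a). Let $z$ solve \eqref{fb}--\eqref{stat} with data $\xi$ and $\rho$ only. Put
\[
\begin{gathered}
\varphi_0=Y^\circ-PX^\circ,\qquad\varphi_1=\bar Y-\Pi\bar X,\qquad v=u-\Theta_0X^\circ-\Theta_1\bar X,\\
\psi=Z-P(A_1X^\circ+B_1u^\circ+\bA_1\bar X+\bB_1\bar u).
\end{gathered}
\]
The centered part and the mean of \eqref{stat} read
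\[
K_0v^\circ+B^T\varphi_0+B_1^T\psi^\circ+\rho^\circ=0,\qquad K_1\bar v+\bB^T\varphi_1+\bB_1^T\bar\psi+\bar\rho=0.
\]
Differentiating $\varphi_0$ and $\varphi_1$, and using these relations together with \eqref{riccati}, we obtain
\[
\begin{aligned}
d\varphi_0&=-\big[(A+B\Theta_0)^T\varphi_0+(A_1+B_1\Theta_0)^T\psi^\circ+\Theta_0^T\rho^\circ\big]ds+\psi\,dW,&\varphi_0(T)&=0,\\
\varphi_1'&=-\big[(\bA+\bB\Theta_1)^T\varphi_1+(\bA_1+\bB_1\Theta_1)^T\bar\psi+\Theta_1^T\bar\rho\big],&\varphi_1(T)&=0.
\end{aligned}
\]
All coefficients here are bounded. So $(\varphi_0,\psi)$, then $\varphi_1$, and then $v$ have norms at most $C\|\rho\|$. The forward equation gives $\|u\|\le C(\|\xi\|+\|\rho\|)$. With $\xi=0$ this says $\|u\|\le C\|\cH_{t,E}u\|$, uniformly in $(t,E)$. This is (R).

With $\rho=0$ we get $\varphi_0=\varphi_1=\psi=0$ and $v=0$. This is \eqref{rep}, and the formula for $V$ follows from \eqref{expand}. Read backwards, the calculation also shows the following. If a nondegenerate solution exists on some $[\tau,T]$, then \eqref{rep} generates a solution with $f=0$ on $[\tau,T]$ from any square integrable initial state.

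\emph{(b) implies (a).} We continue the solution backwards in steps of fixed length; compare \cite{SWW}. Put $c=\dist(0,\Sigma)$, and let constants depend on $c$. Suppose that a nondegenerate solution exists on $[\tau,T]$, where $0<\tau\le T$.

If $\tau<T$, apply \eqref{rep} in $\fM(\tau,\Omega)$ to the initial states $x\sgn W(\tau)$ and $x$. Then (R) gives
\[
|P(\tau)|+|\Pi(\tau)|\le C,
\]
with $C$ independent of $\tau$. For $\tau=T$ this bound is clear.

Let $0<t<\tau$ with $\tau-t\le h$. Take any control $u$ on $[t,\tau]$, start from $X(t)=0$, and continue by the feedback \eqref{rep} after $\tau$. For the extended control $u^e$, we have $\cH_{t,\Omega}u^e=0$ on $[\tau,T]$, and
\[
Y(\tau)=P(\tau)X^\circ(\tau)+\Pi(\tau)\bar X(\tau).
\]
Lemma \ref{basic}, applied on $[t,\tau]$ with these terminal weights, gives $\|z\|\le C\|u\|$ on that interval.

Write $\approx$ for equality up to a term of $L^2$ norm at most $C\sqrt h\,\|u\|$. Then $X\approx0$ and $Y\approx0$ as processes on $[t,\tau]$. Also
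\[
\bar X(\tau)\approx0,\qquad X^\circ(\tau)\approx\int_t^\tau(B_1u^\circ+\bB_1\bar u)dW,\qquad Y(\tau)\approx Y(t)+\int_t^\tau Z\,dW.
\]
Since $Y(t)$ is orthogonal to these stochastic integrals, It\^o's isometry gives $Z\approx P(\tau)(B_1u^\circ+\bB_1\bar u)$. Hence, on $[t,\tau]$,
\[
\cH_{t,\Omega}u^e\approx K_0^\tau u^\circ+K_1^\tau\bar u,
\]
where $K_j^\tau(s)$ is $K_j(s)$ with $P(s)$ replaced by $P(\tau)$.

Now $\|\cH_{t,\Omega}u^e\|\ge c\|u^e\|\ge c\|u\|$. So there is an $h>0$, independent of $\tau$, for which
\[
\|K_0^\tau u^\circ+K_1^\tau\bar u\|\ge\tfrac c2\|u\|.
\]
Test this with deterministic controls, and with deterministic controls multiplied by $\sgn W(t)$. We find that $|K_j^\tau(s)^{-1}|\le2/c$ for $j=0,1$ and almost every $s\in[(\tau-h)^+,\tau]$.

For such $s$, and for $(P,\Pi)$ in a ball of fixed radius around $(P(\tau),\Pi(\tau))$, we have $|K_j^{-1}|\le4/c$. On this ball the vector field of \eqref{riccati} is bounded and Lipschitz, with constants independent of $\tau$. The solution therefore extends, and stays nondegenerate, over an interval of fixed length or down to $0$. Starting from $\tau=T$, finitely many steps give (a).

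\emph{The remaining assertions.} The closed-loop particle equation is the equation for $X^*$ with $\E$ replaced by $\sE_N$. By \eqref{lln} and the forward estimate, its control differs from $u^*$ by $O(N^{-1/2}|x|)$. By \eqref{rate} it differs from $u_N$ by the same order. Formula \eqref{expand} then gives its cost.

Finally, under (a), It\^o's formula for $\ip{PX^\circ}{X^\circ}+\ip{\Pi\bar X}{\bar X}$ gives, in every $\fM(t,E)$,
\[
J(0;u)=\sE\int_t^T\big(\ip{K_0v^\circ}{v^\circ}+\ip{K_1\bar v}{\bar v}\big)ds.
\]
The map $u\mapsto v$ is a bijection of the controls. If $K_0,K_1>0$, then $\Sigma\subseteq[0,\infty)$, and $0\notin\Sigma$ gives $\lambda_*>0$. Conversely, (R$^+$) implies (a). The two kinds of test functions used above then give $K_0,K_1\ge0$, and both matrices are invertible.
\end{proof}

Under \eqref{std}, splitting each term of the cost into its centered part and its mean gives $\lambda_*\ge\delta$. Hence Theorems \ref{main} and \ref{ric} contain \cite[Theorems 4.1 and 4.2]{Y}. The link between positive $K_0,K_1$ and uniform convexity of Problem (MF) is due to Sun \cite{S}.

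We return to random coefficients. The relation $Y=PX+(\Pi-P)\E X$ in \eqref{rep} has the following counterpart, both for the mean-field system and for the particles.

\begin{theorem}\label{dec}
Let {\rm(H)} and {\rm(R)} hold. There are constants $C_2,N_1$ with the following property. For each $t\in[0,T)$ and $N\ge N_1$, there are matrices $P(t,\omega)$, $\h P(t,\omega,\omega')$ and $\h P^{ij}_N(t)$, all bounded by $C_2$, such that every solution with $f=0$ satisfies
\[
\begin{aligned}
Y(t)&=P(t)X(t)+\int_\Omega\h P(t,\cdot,\omega')X(t,\omega')\,\Pp(d\omega')&&\text{in }\fM(t,\Omega),\\
Y^i(t)&=P(t,W^i)X^i(t)+\frac1N\sum_{j=1}^N\h P^{ij}_N(t)X^j(t)&&\text{in }\fM_N(t).
\end{aligned}
\]
These matrices are measurable with respect to $\cF_t$, $\cF_t\otimes\cF_t$ and $\cF^N_t$, respectively. The first two do not depend on $N$.
\end{theorem}

\begin{proof}
Call the system with all hatted coefficients equal to zero \emph{uncoupled}, and let $\Sigma^0$ be its set $\Sigma$. We claim that $\Sigma^0\subseteq\Sigma$.

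Take an approximate eigenvector of an uncoupled Hessian in $\fM(t,E)$, and extend it by zero outside $E$. By density we may assume that it vanishes before some $t'>t$. It is then an approximate eigenvector of the uncoupled Hessian in $\fM(t',\Omega)$. That Hessian commutes with indicators of events in $\cF_{t'}$. Partition $\Omega$ into such events of probability at most $\varepsilon$. On one of them, the restricted vector is nonzero and is an approximate eigenvector of at least the same quality. For this vector the mean-field terms have norm at most $C\sqrt\varepsilon\|u\|$, by the Cauchy--Schwarz inequality. The claim follows from \eqref{affine}.

By \eqref{up}, the coupled and uncoupled systems are therefore well-posed with a common constant, in all $\fM(t,\Omega)$ and in all $\fM_N(t)$ with $N\ge N_1$. We work in any one of these models, and let $C$ depend on that constant.

Put $[z]_t^2=\E\big[[z]^2\bigm|\cG_t\big]$, and define $[f]_t$ in the same way from the pathwise $L^2$ norm of the data. An uncoupled solution may be multiplied by the indicator of any event in $\cG_t$. A coupled solution in $\fM_N(t)$ may be multiplied by the indicator of any event in $\cF^N_t$. Hence
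\begin{align}
[z]_t&\le C(|\xi|+[f]_t)&&\text{for uncoupled solutions},\label{e0}\\
\sE\big([z]_t^2\big)&\le C\,\sE\big(|\xi|^2+[f]_t^2\big)&&\text{for coupled solutions}.\label{e1}
\end{align}
Let $\mathcal Kz$ be the collection of mean-field terms in \eqref{fb}--\eqref{stat}, regarded as data. Minkowski's inequality gives $[\mathcal Kz]_t\le C\,\sE([z]_t)$.

Let $z$ and $z^0$ be the coupled and uncoupled solutions with initial state $\xi$ and $f=0$. By \eqref{e0}, $[z^0]_t\le C|\xi|$. The difference $z-z^0$ solves the coupled system with zero initial state and data $\mathcal Kz^0$. So \eqref{e1} gives $\sE([z]_t)\le C\,\sE|\xi|$. The same difference solves the uncoupled system with data $\mathcal Kz$. So \eqref{e0} gives
\begin{equation}\label{kernel}
|Y(t)-Y^0(t)|\le C\,\sE|\xi|.
\end{equation}

Let $P(t)$ be the matrix whose columns are the values $Y^0(t)$ in $\fM(t,\Omega)$, for the standard basis vectors as initial states. It is bounded by \eqref{e0}. Combining these solutions with the coordinates of $\xi$, and using uniqueness, gives $Y^0(t)=P(t,w)\xi$ in both models.

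In $\fM(t,\Omega)$, \eqref{kernel} says that $\xi\mapsto Y(t)-Y^0(t)$ is bounded from $L^1(\cF_t)$ to $L^\infty(\cF_t)$. By the Dunford--Pettis kernel theorem, such an operator has a bounded measurable kernel. In $\fM_N(t)$ this map is linear over bounded $\cF^N_t$-measurable scalars. It is therefore given by a random block matrix, and by \eqref{kernel} each block is bounded by $C/N$.
\end{proof}

\section{Some Special LQ Problems.}

In the following examples, coefficients that are not mentioned are zero. The first shows that the conditioning in (R$^+$) cannot be omitted, even when \eqref{std} holds for every $\omega$.

\begin{example}
Let $T=2$, $m=1$, and $F\in\cF_1$ with $\Pp(F)=1/10$. As in the variance penalty of \cite[Section 5]{Y}, take $R=1+r$ and $\h R=-r$, but with the random factor $r=9\cdot1_F1_{(1,2]}$. Then $R\ge1$ and $R+\h R=1$. Since $\E r\le9/10$, we have $J(x;u)\ge\frac1{10}\|u\|^2$. Thus Problem (MF) is uniformly convex.

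Let $N\ge2$. Consider the event that exactly $\lfloor N/2\rfloor$ particles lie in $F$, and put $\theta=\lfloor N/2\rfloor/N\in[1/3,1/2]$. On this event and for $s>1$, take $u^i=1/(1+r^i)$. Otherwise take $u^i=0$. Where the control is nonzero, $u^{(N)}=\mu:=1-9\theta/10$, and the running cost is $\mu(1-9\theta\mu)<0$. Hence Problem (N) has value $-\infty$ for every $N\ge2$.
\end{example}

The next example shows that the restarting in (R) cannot be omitted.

\begin{example}
Let $T=2$, $n=m=1$, $dX=u\,ds$ and $J=\E\int_0^2u^2ds-(\E X(2))^2$. Then $\spec\cH_{t,E}=\{1,t-1\}$. The optimality system of Problem (MF) is well-posed, but $\Sigma=[-1,1]$. Accordingly, $\Pi(s)=1/(1-s)$ blows up at $s=1$, and the particle systems are not uniformly well-posed.
\end{example}

Condition (R) also holds for costs that are not convex, nor convex-concave in the given control components.

\begin{example}
Let $n=1$, $m=2$, $dX=(u_1+u_2)ds+X\,dW$ and $R=\mathrm{diag}(1,-1)$. Then $BR^{-1}B^T=0$, so \eqref{riccati} is linear. Hence (R) holds for all bounded deterministic $Q,\h Q,G,\h G$ and all $T$. If $Q=\h Q=\h G=0$ and $GT>1$, the cost is neither convex nor concave in $u_2$.
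\end{example}

Finally, the order $1/N$ in \eqref{rate} cannot be improved.

\begin{example}
Let $dX_1=u\,ds+X_2\,dW$, $dX_2=0$, $x=(0,1)$, and $J=\E\int_0^Tu^2ds+(\E X_1(T))^2$. Then $u^*=0$ and $V=0$. In Problem (N) it is optimal to give all particles the same control. This leaves a scalar regulator with noise variance $1/N$, so
\[
V_N=\frac{\log(1+T)}N,\qquad J_N(x;u^*)=\frac TN.
\]
\end{example}

We close with the limits of these results. When the cost is not convex, the solutions in Theorems \ref{main} and \ref{ric} are stationary points and not minimizers. When $\lambda_*=0$, Theorem \ref{main} does not decide whether the particle values are finite. We do not know the best exponent in \eqref{up}. For random coefficients, Theorem \ref{dec} decouples the adjoint variable $Y$, but we have not derived evolution equations for the matrices that appear in it.

\end{document}
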